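\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\noindent\textit{Proof}: }
\newcommand{\epf}{\hfill$\Box$\par\smallskip}
\begin{document}
\title{\bf Differentially Private Distributed Stochastic Optimization with Minimax-Optimal Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Zhang showed that, with time-varying sample sizes, distributed stochastic optimization can converge to the exact optimum on a finite cumulative privacy budget $\varepsilon$. Their rate is polynomial in the number of iterations, and later work made it exponential. This paper determines the best possible rate for smooth strongly convex costs, in any fixed dimension $d$ and on any fixed connected graph of diameter $D$. A multiscale gradient-perturbation algorithm is proposed. For any prescribed cumulative budget, it converges almost surely and in mean square at a doubly exponential rate, and its error can be kept at the statistically optimal order after every stage. A matching lower bound is proved for all private algorithms, with no restriction on their messages. Together they give the minimax error, up to constant factors, as a function of the iterations, the samples, the sampled gradients and the budget. In particular, with $T$ iterations and $N$ reusable samples per agent, the minimax mean-square error has order $N^{-1}+(N\varepsilon)^{-2(1-(d/(d+1))^{\lfloor T/D\rfloor})}$. For fixed $\varepsilon$, the non-private order $1/N$ is therefore attainable if and only if $T\ge D\lceil \ln 2/\ln(1+1/d)\rceil$.
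\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{etworked} control and learning systems increasingly run on records that describe people, such as meter readings, trajectories and medical files. Keeping these records on local devices does not protect them, because they can be reconstructed from the gradients that the devices exchange \cite{Zhu}. Differential privacy \cite{DMNS} limits what any observer can infer about one record. The limit is a budget that is spent as messages are sent, so the number of iterations is a basic design quantity for a private algorithm.

In distributed stochastic optimization, agents minimize a sum of expected costs using their own samples and messages from their neighbors. Letting the sample size grow is a classical way to reduce the variance of the sampled gradients \cite{Byrd}. It also reduces the influence of any one sample, so that less noise is needed to hide it.

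Wang and Zhang \cite{WZ} used this effect to obtain almost-sure and mean-square convergence together with a finite cumulative budget over infinitely many iterations. Their mean-square rate after $T$ iterations is at best $O(T^{-1/2})$. Infinite-horizon privacy has also been obtained for online learning \cite{CW}, with quantized communication \cite{CWZ1,ZKMW}, and with local updates \cite{MQL}. To our knowledge, the fastest stochastic result of this kind is the exponential rate of Chen, Wang and Zhang \cite{CWZ2}, who combine gradient tracking with an exponentially large sample size. In federated learning without a trusted server, the optimal dependence on the number of samples is known up to logarithmic and condition-number factors under approximate privacy \cite{LR,GLZW}; see \cite{APP} for parametric estimation. For the number of iterations, \cite{GLZW} points out that the available lower bounds restrict the form of the algorithm and need the dimension to grow with that number. Two questions thus remain. (1) How fast can an algorithm with a finite cumulative budget converge without wasting samples? (2) How much of the error after a given number of iterations is forced by privacy, whatever the algorithm?

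We answer both questions under the assumptions of \cite{WZ}, treating the network and the dimension $d$ as fixed. Let $D$ be the diameter of the graph. The contributions are the following.
\begin{itemize}
\item A multiscale gradient-perturbation algorithm with time-varying sample sizes is given. For any prescribed cumulative budget and any $\lambda>1$ with $(d-1)\lambda<d$, it converges almost surely, and its mean-square error after $kD$ iterations is $O(e^{-\lambda^k})$ with $O(e^{\lambda^k})$ samples per agent. No private algorithm does this when $(d-1)\lambda>d$ (Corollaries \ref{cor1} and \ref{cor2}). Compared with \cite{WZ,CWZ2}, the rate is doubly exponential and the sample size has the optimal order.
\item The minimax error is determined (Theorem \ref{thm4}). With $T$ iterations, budget $\varepsilon$, and $N$ samples and $Q$ sampled gradients per agent, it has order $N^{-1}+r_K^2$, where $K=\lfloor T/D\rfloor$ and
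\begin{equation}\label{rec}
r_0=1,\qquad r_k=\max\Big\{\Big(\frac{r_{k-1}^d}{N\varepsilon}\Big)^{\frac1{d+1}},\Big(\frac{r_{k-1}^d}{Q}\Big)^{\frac1{d+2}}\Big\}.
\end{equation}
The upper and lower bounds differ by a factor independent of $T,N,Q$ and $\varepsilon$. Compared with the lower bounds discussed in \cite{GLZW}, ours holds for arbitrary algorithms in every fixed dimension.
\end{itemize}

The closest work in method is that of Duchi, Ruan and Yun \cite{DRY}, on a single non-private learner that fixes its queries at the start of each round. Successive grid refinement, nested hard instances and the ratio $d/(d+2)$ in the second term of (\ref{rec}) come from there. The first term of (\ref{rec}), which is the cost of privacy, and the joint law are new to our knowledge. In the local model, where each participant holds one sample, the need for interaction was studied in \cite{STU,JMR,DF}. Other borrowed tools are credited where they are used.

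Section II formulates the problem. Section III presents the algorithm with its privacy and convergence analyses. Section IV proves the lower bound and derives the minimax error. Section V works out an example, and Section VI concludes.

{\bf Notations}: $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ are the $\ell_1$ and maximum norms. $I(\cdot\,;\cdot)$ is mutual information, KL is the Kullback--Leibler divergence, and TV is total variation distance. The floor $\lfloor\cdot\rfloor$ acts coordinatewise. We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on the \emph{problem constants} $n,d,\mu,L,\sigma_g,C$ of Section II, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may also depend on other fixed parameters.

\section{Problem formulation}
\subsection{Distributed stochastic optimization}
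A network of $n\ge2$ agents seeks the solution $x^*$ of
\begin{equation*}
\min_{x\in\R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\E_{\xi\sim\mathcal D_i}[\ell_i(x,\xi)].
\end{equation*}
Agent $i$ has a sequence of samples with law $\mathcal D_i$, and all samples are independent. A sampled gradient is a value $g_i(x,\xi)=\nabla_x\ell_i(x,\xi)$. The constants $0<\mu<L$ and $\sigma_g>0$ are given.
\begin{assumption}\label{as1}
Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assumption}
\begin{assumption}\label{as2}
For all $i$ and $x$, $\E[g_i(x,\xi)]=\nabla f_i(x)$ and $\E\|g_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma_g^2$, where $\xi\sim\mathcal D_i$.
\end{assumption}
Assumption \ref{as1} implies
\begin{equation}\label{eb}
\mu\|x-x^*\|\le\|\nabla F(x)\|\le L\|x-x^*\|.
\end{equation}
For worst-case statements, let $\mathcal P$ be the class of problems that satisfy Assumptions \ref{as1} and \ref{as2} and have $\|x^*\|\le1$. Any other radius reduces to this one by rescaling $x$.

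\subsection{Distributed algorithms}
\begin{assumption}\label{as3}
The communication graph is undirected and connected, with diameter $D$.
\end{assumption}
Each agent knows the graph and the problem constants and has its own independent random seed. In one iteration, it first computes sampled gradients, choosing the points and the samples adaptively. It then sends each neighbor a message, which may be any function of its seed, its sampled gradients and the messages it received in earlier iterations. Its estimate $x_{i,T}$ may be any function of what it knows after receiving the messages of iteration $T$. All maps are measurable and all spaces are standard Borel.

An agent \emph{uses at most $N$ samples} if it touches only the first $N$ terms of its sequence. Samples and sampled gradients are counted separately, because a sample may be evaluated at several points. In \cite{WZ} the two counts coincide.

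\subsection{Differential privacy}
The attacker reads all messages and may collude with all agents but one. The list $\Pi$ of all messages ever sent is the \emph{transcript}. We use the adjacency relation of \cite{WZ}, stated uniformly in $x$ as in \cite{CWZ2}.
\begin{definition}(Adjacent relation).
Given $C>0$, two samples $\xi,\xi'$ of Agent $i$ are adjacent if $\|g_i(x,\xi)-g_i(x,\xi')\|_1\le C$ for all $x$.
\end{definition}
\begin{definition}\label{defdp}(Differential privacy).
An algorithm is $\varepsilon$-differentially private if the following holds for every $i$, all values of the samples, and all values of the seeds of the agents other than $i$. When one sample of Agent $i$ is replaced by an adjacent one, the two transcripts satisfy
\begin{equation}\label{dp}
\PP\{\Pi\in\Upsilon\}\le e^\varepsilon\,\PP\{\Pi'\in\Upsilon\}\quad\text{for every measurable }\Upsilon.
\end{equation}
An algorithm that takes its samples in successive disjoint batches has \emph{cumulative budget} $\varepsilon$ if (\ref{dp}) holds even when up to one sample in every batch of Agent $i$ is so replaced.
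\end{definition}
\begin{remark}
The cumulative requirement is the stronger one, and it corresponds to summing the budgets of all iterations as in \cite{WZ}. Our algorithm meets it. Our lower bounds assume only the weaker one. The results therefore hold for both.
\end{remark}

{\bf Problem of interest}: We seek the fastest convergence compatible with a finite cumulative budget, and the order of the minimax error
\begin{equation*}
\mathcal R(T,N,Q,\varepsilon)=\inf\ \sup_{\mathcal P}\ \max_i\ \E\|x_{i,T}-x^*\|^2.
\end{equation*}
The infimum is over all $\varepsilon$-differentially private algorithms in which each agent uses at most $N$ samples and $Q$ sampled gradients.

\section{Differentially private distributed stochastic optimization via multiscale gradient-perturbation}
The algorithm runs in stages of $D$ iterations. In each stage, the agents publish perturbed gradients on a grid that is fine near the current estimate and coarse far from it. They then search this table, at no further cost in privacy. The design parameters are target radii $t_k$, moment orders $q_k$ and stage budgets $\varepsilon_k$, which may form finite or infinite sequences.
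\begin{assumption}\label{as4}
$t_0=1$, $\sum_{k\ge1}\varepsilon_k\le\varepsilon$, and for $k\ge1$, $0<t_k\le t_{k-1}$, $2\le q_k<q_{k-1}\le2q_k$ and $\varepsilon_k>0$.
\end{assumption}
Define the constants
\begin{equation*}
\Gamma=\frac{\sqrt d(L+4)}{\mu},\quad \Gamma_1=2n\sqrt{2d+1}\,(10\Gamma+1)^d,\quad P=\lceil2n(5L\Gamma+2)\rceil+1,
\end{equation*}
and note that $\Gamma\ge\sqrt d$. Stage $k$ uses the following quantities, whose index $k$ is suppressed:
\begin{gather*}
h=\frac{t_k}{24\Gamma\Gamma_1},\quad m=\frac{t_{k-1}}h,\quad\vartheta=1-\frac{q_k}{q_{k-1}}\in\big(0,\tfrac12\big],\quad\bar l=\Big\lfloor\frac{\log_2m}{\vartheta}\Big\rfloor,\\
\gamma=\Big\lceil\frac{\sigma_g^2}{h^2}+\frac{C}{\varepsilon_kh}\Big\rceil,\qquad u=\Big\lfloor\frac{\varepsilon_kh\gamma}{C}\Big\rfloor\ge1 .
\end{gather*}
Let $J$ be the smallest odd integer with $J\ge q_k+1$. For each \emph{level} $l=0,\dots,\bar l$, put $h_l=2^lh$, $m_l=2^{-\vartheta l}m$ and
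\begin{equation*}
\mathcal X_l=\{z_{k-1}+h_lv:\ v\in\mathbb Z^d,\ \|v\|_\infty\le m_l+1\},
\end{equation*}
where $z_{k-1}$ is the previous estimate. By the choice of $\bar l$, all $m_l\ge1$ and $m_{\bar l}<2$. A \emph{site} is a pair $(l,x)$ with $x\in\mathcal X_l$, and $M_k$ is the number of sites.

\begin{algorithm}[ht]
\caption{Multiscale gradient perturbation with time-varying sample sizes}
{\bf Initialization:} $z_0=0$.\\
{\bf Stage $k=1,2,\dots$} Each agent $i$ performs the following steps.
\begin{enumerate}
\item Split the sites into $\lceil M_k/u\rceil$ groups of at most $u$ sites. Take a new batch consisting of $J$ blocks of $\gamma$ samples for each group.
\item For each site $(l,x)$ and each block of its group, average $g_i(x,\cdot)$ over the block. Add to every coordinate an independent Laplace noise with density $e^{-|s|/h}/(2h)$. Let $y_i(l,x)$ be the coordinatewise median of the $J$ noisy averages.
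\item Send the table of the vectors $\lfloor y_i(l,x)/h_l\rfloor$ modulo $P$ and relay the tables received. After $D$ iterations every agent holds all $n$ tables.
\item Set $\hat y(l,x)=\frac{h_l}{n}\big[\sum_{j=1}^n\lfloor y_j(l,x)/h_l\rfloor\big]_P$, where $[\cdot]_P$ is the coordinatewise residue in $(-P/2,P/2]$.
\item Set $w_{\bar l+1}=z_{k-1}$. For $l=\bar l,\dots,0$, let $w_l$ minimize $\|\hat y(l,x)\|$ over the $x\in\mathcal X_l$ with $\|x-w_{l+1}\|\le3\Gamma h_l$, breaking ties lexicographically. If there is no such $x$, let $w_l=w_{l+1}$. Set $z_k=w_0$.
\end{enumerate}
{\bf Estimate:} $x_{i,T}=z_{\lfloor T/D\rfloor}$, which is the same for all agents.
\end{algorithm}

The median of averages goes back to \cite{NY}, and transmission modulo an integer was used for decentralized optimization in \cite{LD}. Cells that widen away from the current estimate are a device from quantized control \cite{NE}.

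\subsection{Privacy analysis}
\begin{lemma}\label{lem1}
Fix $z_{k-1}$. If one sample in the $k$th batch of Agent $i$ is replaced by an adjacent one, then the vector of all its averages in stage $k$, before the noise is added, changes by at most $\varepsilon_kh$ in the $\ell_1$ norm.
\end{lemma}
\pf The sample enters at most $u$ averages and changes each by at most $C/\gamma$. The definition of $u$ gives $uC/\gamma\le\varepsilon_kh$. \epf

\begin{theorem}\label{thm1}
Under Assumption \ref{as4}, Algorithm 1 has cumulative budget $\varepsilon$ over any finite or infinite number of iterations.
\end{theorem}
\pf Fix the samples and seeds of the agents other than $i$. Let $R_k$ be the vector of noisy averages of Agent $i$ in stage $k$. The messages of the first $k$ stages and the point $z_k$ are functions of $R_1,\dots,R_k$. Given $R_1,\dots,R_{k-1}$, the vector $R_k$ has a product Laplace density of scale $h$. By Lemma \ref{lem1}, the replacement changes this density by a factor of at most $e^{\varepsilon_k}$. Hence it changes the joint density of $R_1,\dots,R_k$ by a factor of at most $e^\varepsilon$. This proves (\ref{dp}) for events determined by finitely many stages. These events form an algebra, and the events satisfying (\ref{dp}) form a monotone class, so (\ref{dp}) holds for all events. \epf

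\subsection{Convergence analysis}
The next theorem shows that the algorithm follows any prescribed sequence of radii, and gives the cost of doing so.
\begin{theorem}\label{thm2}
If Assumptions \ref{as1}--\ref{as4} hold, then
\begin{equation}\label{ms}
\E\|z_k-x^*\|^2\le\max\{1,\|x^*\|^{q_0}\}\,t_k^2 .
\end{equation}
With infinitely many stages, also $\|z_k-x^*\|=o(kt_k)$ a.s. In stage $k$, each message has $\lesssim M_k$ bits, and the numbers $\widehat N_k$ of samples and $\widehat Q_k$ of sampled gradients per agent satisfy
\begin{equation}\label{cost}
M_k\lesssim\frac1\vartheta\Big(\frac{t_{k-1}}{t_k}\Big)^d,\qquad
\widehat N_k\lesssim q_k\Big(\frac1{t_k^2}+\frac{M_k}{\varepsilon_kt_k}\Big),\qquad
\widehat Q_k\lesssim q_k\Big(\frac{M_k}{t_k^2}+\frac{M_k}{\varepsilon_kt_k}\Big).
\end{equation}
\end{theorem}
\pf We use the Lyapunov function $V_k=(\|z_k-x^*\|/t_k)^{q_k}$. In Steps 1--3 we condition on the history $\mathcal F_{k-1}$ of the first $k-1$ stages and write $q=q_k$.

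{\it Step 1: the noise near $x^*$.} Call level $l$ \emph{noisy} if $\|y_i(l,x)-\nabla f_i(x)\|_\infty>h_l$ for some agent $i$ and some $x\in\mathcal X_l$ with $\|x-x^*\|\le5\Gamma h_l$. There are at most $n(10\Gamma+1)^d$ such pairs $(i,x)$. For each pair, the $J$ noisy averages are independent and have mean-square error at most $\sigma_g^2/\gamma+2dh^2\le(2d+1)h^2$. Lemma \ref{lemA1} and a union bound give
\begin{equation*}
\PP\{l\text{ is noisy}\mid\mathcal F_{k-1}\}\le n(10\Gamma+1)^d\big(2\sqrt{2d+1}\,2^{-l}\big)^J\le(\Gamma_12^{-l})^J .
\end{equation*}
No independence between sites is needed here. Let $\Xi$ be the largest value of $2^l$ over the noisy levels, with $\Xi=1$ if there is none. Since $J\ge q+1$,
\begin{equation}\label{xi}
\E[\Xi^q\mid\mathcal F_{k-1}]\le\Gamma_1^q+\sum_{l:\,2^l>\Gamma_1}2^{lq}(\Gamma_12^{-l})^{q+1}\le3\Gamma_1^q .
\end{equation}

Suppose that level $l$ is not noisy, $x\in\mathcal X_l$ and $\|x-x^*\|\le5\Gamma h_l$. Each coordinate of $\sum_j\lfloor y_j(l,x)/h_l\rfloor$ is within $2n$ of the same coordinate of $n\nabla F(x)/h_l$. By (\ref{eb}), its absolute value is at most $n(5L\Gamma+2)<P/2$. The reduction modulo $P$ therefore changes nothing, and
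\begin{equation}\label{dec}
\|\hat y(l,x)-\nabla F(x)\|\le2\sqrt d\,h_l .
\end{equation}

{\it Step 2: the search.} Define $\omega\ge0$ by $\|z_{k-1}-x^*\|=t_{k-1}\omega^{1-\vartheta}$, so that $\omega^q=V_{k-1}$. We claim that
\begin{equation}\label{search}
\|z_k-x^*\|\le8\Gamma h\max\{\Xi,\omega\}.
\end{equation}
Whatever the table contains, levels $l,\dots,0$ together move the search point by at most
\begin{equation}\label{move}
\|w_0-w_{l+1}\|\le3\Gamma(h_0+\dots+h_l)\le6\Gamma h_l .
\end{equation}
If $\omega>2^{\bar l}$, then $\|z_{k-1}-x^*\|=h\omega\cdot m\omega^{-\vartheta}\le h\omega m_{\bar l}\le2h\omega$. Together with (\ref{move}) for $l=\bar l$, this gives (\ref{search}).

Now let $\omega\le2^{\bar l}$. Call level $l$ \emph{good} if it is not noisy and $\omega\le2^l$. Since $m_lh_l=t_{k-1}2^{(1-\vartheta)l}$, the condition $\omega\le2^l$ means $\|z_{k-1}-x^*\|\le m_lh_l$. In particular, $\|w_{\bar l+1}-x^*\|\le m_{\bar l}h_{\bar l}\le2\Gamma h_{\bar l}$.

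Suppose that level $l$ is good and $\|w_{l+1}-x^*\|\le2\Gamma h_l$. Then $\mathcal X_l$ contains a point $x^\circ$ with $\|x^\circ-x^*\|\le\sqrt d\,h_l/2$. This point is a candidate in the minimization defining $w_l$, and every candidate is within $5\Gamma h_l$ of $x^*$. By (\ref{eb}) and (\ref{dec}),
\begin{equation*}
\mu\|w_l-x^*\|\le\|\hat y(l,w_l)\|+2\sqrt d\,h_l\le\|\nabla F(x^\circ)\|+4\sqrt d\,h_l\le\mu\Gamma h_l .
\end{equation*}
Thus $\|w_l-x^*\|\le\Gamma h_l$, which is the hypothesis needed at level $l-1$. If all levels are good, we reach $\|w_0-x^*\|\le\Gamma h$. Otherwise, let $l$ be the largest level that is not good. Then $\|w_{l+1}-x^*\|\le2\Gamma h_l$ and $2^l\le\max\{\Xi,\omega\}$, and (\ref{move}) gives (\ref{search}).

{\it Step 3: the recursion.} Since $8\Gamma h/t_k=1/(3\Gamma_1)$ and $q\ge2$, (\ref{xi}) and (\ref{search}) yield
\begin{equation*}
\E[V_k\mid\mathcal F_{k-1}]\le(3\Gamma_1)^{-q}(3\Gamma_1^q+V_{k-1})\le\tfrac12+\tfrac12V_{k-1}.
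\end{equation*}
Hence $\E V_k\le\max\{1,V_0\}$, and Jensen's inequality gives (\ref{ms}). By (\ref{ms}), the series $\sum_k\|z_k-x^*\|^2/(kt_k)^2$ has finite expectation, so its terms tend to zero almost surely.

{\it Step 4: the cost.} We have $|\mathcal X_l|\le(2m_l+3)^d\le(5m)^d2^{-\vartheta l}$ and $1-2^{-\vartheta}\ge\vartheta/2$. Thus $M_k\le2(5m)^d/\vartheta$. A message holds at most $n$ labeled tables of $dM_k\lceil\log_2P\rceil$ bits each. Next, $\gamma\lesssim t_k^{-2}+(\varepsilon_kt_k)^{-1}$ because $t_k\le1$, and $u\ge\varepsilon_kh\gamma/(2C)$. Substituting these bounds into $\widehat N_k=J\lceil M_k/u\rceil\gamma\le J(\gamma+M_k\gamma/u)$ and $\widehat Q_k=JM_k\gamma$, with $J\le3q_k$, proves (\ref{cost}). \epf

\begin{remark}\label{remu}
The proof uses Assumption \ref{as1} only through (\ref{eb}), so the local costs need not be convex. One may also replace $u$ by $1$, so that each sample yields exactly one gradient as in \cite{WZ}. Theorems \ref{thm1} and \ref{thm2} remain valid, except that $\widehat N_k$ then equals $\widehat Q_k$.
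\end{remark}

We now combine privacy and convergence over an infinite horizon. For $\lambda>1$ and $\tau\in[1,\infty]$, put
\begin{equation*}
S_k=\exp(\lambda^k-1),\qquad s^*=\min\Big\{\frac{\lambda}{(d+1)\lambda-d},\ \frac{\tau\lambda}{(d+2)\lambda-d}\Big\}.
\end{equation*}
Call an algorithm \emph{$(\lambda,\tau)$-admissible} if, in its first $kD$ iterations, each agent uses $O(S_k)$ samples and $O(S_k^\tau)$ sampled gradients, uniformly over the problems. For $\tau=\infty$ the second condition is void.

\begin{corollary}\label{cor1}
Let Assumptions \ref{as1}--\ref{as3} hold, and let $\varepsilon>0$, $0<s<s^*$ and $s\le1/2$. Choose $t_k=S_k^{-s}$, $q_k=2+\frac2{k+1}$ and $\varepsilon_k=\frac{\varepsilon}{k(k+1)}$. Then Algorithm 1 is $(\lambda,\tau)$-admissible, has cumulative budget $\varepsilon$ over infinitely many iterations, converges to $x^*$ almost surely, and satisfies
\begin{equation*}
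\E\|x_{i,T}-x^*\|^2\le\max\{1,\|x^*\|^4\}\exp\big(-2s(\lambda^{\lfloor T/D\rfloor}-1)\big)\quad\text{for all }i,T.
\end{equation*}
\end{corollary}
\pf Assumption \ref{as4} holds, with $q_0=4$ and $\vartheta=(k+1)^{-2}$ in stage $k$. Privacy and convergence follow from Theorems \ref{thm1} and \ref{thm2}. Since $t_{k-1}/t_k=(eS_k)^{s(1-1/\lambda)}$, (\ref{cost}) gives
\begin{equation*}
\widehat N_k=O\big(S_k^{2s}+k^4S_k^{s(d+1-d/\lambda)}\big),\qquad\widehat Q_k=O\big(k^4S_k^{s(d+2-d/\lambda)}\big).
\end{equation*}
The conditions on $s$ make these $O(S_k)$ and $O(S_k^\tau)$. The partial sums have the same orders, because $S_k$ grows at least geometrically. \epf

\begin{remark}
With a finite cumulative budget, the rates in \cite{WZ} guarantee mean-square error $\epsilon$ only after at least of the order of $\epsilon^{-2}$ iterations and $\epsilon^{-4}$ sampled gradients. (The oracle complexity of about $\epsilon^{-2}$ in \cite[Corollary 3]{WZ} uses parameters outside the finite-budget condition of that paper.) An exponential rate, as in \cite{CWZ2}, takes $O(\ln(1/\epsilon))$ iterations. Corollary \ref{cor1} with $\tau=1$ takes $O(\ln\ln(1/\epsilon))$ iterations and $O(\epsilon^{-\lambda/(2s)})$ sampled gradients, and the exponent $\lambda/(2s)$ can be made arbitrarily close to $1$. The price is longer messages, which are discussed in Remark \ref{rembits}.
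\end{remark}

\section{Limits of differentially private distributed stochastic optimization}
This section shows that no private algorithm does better. Fix an $\varepsilon$-differentially private algorithm and an iteration $T$, and let $K=\lfloor T/D\rfloor$. Suppose that each agent uses at most $N_k$ samples and $Q_k\le\infty$ sampled gradients in the first $kD$ iterations. Let $r_0\le1$ and $r_1,\dots,r_K$ be any positive numbers such that
\begin{equation}\label{cond}
\frac{r_{k-1}}{r_k}\ge\Lambda\quad\text{and}\quad\Big(\frac{r_{k-1}}{r_k}\Big)^d\ge\min\{N_k\varepsilon r_k,\ Q_kr_k^2\},\qquad1\le k\le K,
\end{equation}
where the constant $\Lambda$ is defined below.

\subsection{A family of hard problems}
We hide $x^*$ at the end of a path in a tree of nested cubes. Each step of the path is the sum of two private shares, so neither of their owners can follow the path alone. As in \cite{Scaman}, the owners are placed far apart: we label the agents so that Agents 1 and 2 are at distance $D$.

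Fix a smooth function $\chi:\R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and has compact support in $(-1,1)^d$. By scaling, there is $c_\chi>0$, depending only on $d$, such that every function $\psi(x)=\langle\zeta,x-c\rangle\chi((x-c)/\rho)$ satisfies
\begin{equation}\label{bump}
\|\nabla\psi(x)\|_1\le c_\chi\|\zeta\|_\infty,\qquad\|\nabla^2\psi(x)\|\le c_\chi\|\zeta\|_\infty/\rho .
\end{equation}
Put $\nu=\frac{L+\mu}2$, $\delta=\frac1n\min\{1,\frac{L-\mu}{\nu c_\chi}\}\le\frac12$ and $\Lambda=16/\delta$. Let $\kappa\in(0,1]$ be a small number, to be chosen in terms of the problem constants. Define
\begin{equation*}
\rho_k=\kappa4^{k-K}r_k\ \ (0\le k\le K),\qquad\rho_{K+1}=\frac{\delta\rho_K}{8},\qquad b_k=\Big\lfloor\frac{\delta\rho_{k-1}}{4\rho_k}\Big\rfloor\ \ (1\le k\le K+1).
\end{equation*}
Then $b_{K+1}=2$, and the first condition in (\ref{cond}) gives
\begin{equation}\label{branch}
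b_k=\Big\lfloor\frac{r_{k-1}}{\Lambda r_k}\Big\rfloor\ge\max\Big\{1,\frac{r_{k-1}}{2\Lambda r_k}\Big\},\qquad1\le k\le K.
\end{equation}
In particular, $\rho_k\le\rho_{k-1}/8$ and $\sum_{k\ge1}\rho_k\le\rho_0\le\kappa$.

{\it The tree.} A node $v$ of depth $k$ is an open cube with center $c_v$ and half-width $\rho_k$. Its \emph{core} is the concentric open cube of half-width $\rho_k/2$. The root has depth $0$ and center $0$. For $k\le K$, the children of $v$ have the centers $c_v+2\rho_{k+1}j$, $j\in\{0,\dots,2b_{k+1}-2\}^d$. They are disjoint, and they lie in the core of $v$ because $4b_{k+1}\rho_{k+1}\le\delta\rho_k\le\rho_k/2$.

{\it The shares.} For $i=1,2$ and each node $v$ of depth $k\le K$, draw $a_{i,v}$ independently and uniformly from $\{0,\dots,b_{k+1}-1\}^d$. Put
\begin{equation}\label{zeta}
\zeta_{i,v}=2n\rho_{k+1}a_{i,v}\in[0,n\delta\rho_k/2]^d\subseteq[0,\rho_k]^d .
\end{equation}
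Let $v_0$ be the root, and let $v_{k+1}$ be the child of $v_k$ with index $j=a_{1,v_k}+a_{2,v_k}$.

{\it The costs.} A sample is a list $\xi=(\xi_v)$ of vectors in $\R^d$, one for each node of depth at most $K$. Writing $|v|$ for the depth, all agents use
\begin{equation*}
\ell(x,\xi)=\frac\nu2\|x\|^2-\nu\sum_v\langle\xi_v,x-c_v\rangle\,\chi\Big(\frac{x-c_v}{\rho_{|v|}}\Big).
\end{equation*}
Agents $3,\dots,n$ always draw $\xi=0$. For Agent $i\in\{1,2\}$, the root entry is $\zeta_{i,v_0}$. Given the shares, the depths $k=1,\dots,K$ of a sample are generated independently, in one of two ways.
\begin{itemize}
\item If $N_k\varepsilon r_k\le Q_kr_k^2$, depth $k$ is \emph{sparse}. With probability $p_k=\nu c_\chi\rho_k/C$, we set $\xi_v=\zeta_{i,v}/p_k$ for all $v$ of depth $k$. Otherwise all these entries are $0$.
\item If $N_k\varepsilon r_k>Q_kr_k^2$, depth $k$ is \emph{Gaussian}. Its entries are independent, with $\xi_v\sim\mathcal N(\zeta_{i,v},\varsigma_k^2I_d)$ and $\varsigma_k^2=2^{k-K-2}\sigma_g^2/(d\nu^2c_\chi^2)$.
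\end{itemize}

\begin{lemma}\label{lem2}
If $\kappa$ is small enough in terms of the problem constants, then for every value of the shares the problem belongs to $\mathcal P$, and $x^*=c_{v_{K+1}}$.
\end{lemma}
\pf For small $\kappa$, all $p_k\le1$. The cost is affine in $\xi$ and $\E\xi_v=\zeta_{i,v}$, so $f_i=\ell(\cdot,(\zeta_{i,v})_v)$ for $i=1,2$. The nodes containing a given $x$ form a chain. The point $x$ lies in the core of each of them except possibly the deepest, and the term of a node is affine on its core. Hence at most one node contributes to the Hessian at $x$. By (\ref{bump}) and (\ref{zeta}), $\|\nabla^2f_i(x)-\nu I_d\|\le\nu c_\chi n\delta/2\le(L-\mu)/2$. This proves Assumption \ref{as1}.

At a given $x$, each depth contributes to the sampled gradient through at most one node, and the depths are independent. By (\ref{bump}), a sparse depth contributes variance at most $p_k(\nu c_\chi\rho_k/p_k)^2=C\nu c_\chi\rho_k$. A Gaussian depth contributes at most $d\nu^2c_\chi^2\varsigma_k^2$. The total is at most $C\nu c_\chi\kappa+\sigma_g^2/2$, which proves Assumption \ref{as2} for small $\kappa$.

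Finally, $x=c_{v_{K+1}}$ lies in the cores of $v_0,\dots,v_K$ and in no other node of depth at most $K$. Therefore
\begin{equation*}
\nabla F(x)=\nu\Big(x-\sum_{k=0}^K2\rho_{k+1}(a_{1,v_k}+a_{2,v_k})\Big)=0 .
\end{equation*}
Also $\|x\|\le\sqrt d\,\kappa\le1$ for small $\kappa$. \epf

\subsection{Privacy analysis}
We next bound what the messages reveal about the shares. Let $W$ collect the seeds of Agents $3,\dots,n$. Let $\Pi_{i,k}$ be the messages sent by Agent $i$ in iterations $(k-1)D+1,\dots,kD$, and let $\Pi_k=(W,(\Pi_{1,j},\Pi_{2,j})_{j\le k})$. Write $\theta_{i,k}$ for the list of all shares of Agent $i$ at depth $k$, and $\theta_{i,k}^-$ for all remaining shares of both agents.

\begin{lemma}\label{lem3}
For $i=1,2$ and $1\le k\le K$, the quantity $\mathcal I_{i,k}=I(\theta_{i,k};\Pi_k\mid\theta_{i,k}^-)$ satisfies $\mathcal I_{i,k}\lesssim\kappa4^{k-K}b_k^d$.
\end{lemma}
\pf By Lemma \ref{lemA3}(iii), it suffices to bound the KL divergence between the laws of $\Pi_k$ under two values of the shares that differ only in $\theta_{i,k}$.

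Let depth $k$ be sparse. Generate the two samples from the same randomness. They are equal with probability at least $1-p_k$. Otherwise they differ only at depth $k$, and by (\ref{bump}) and (\ref{zeta}) their gradients differ by at most $\nu c_\chi\rho_k/p_k=C$ in the $\ell_1$ norm at every point. They are thus adjacent, and Lemma \ref{lemA2} bounds the divergence by
\begin{equation*}
\varepsilon N_kp_k\lesssim\kappa4^{k-K}N_k\varepsilon r_k .
\end{equation*}

Let depth $k$ be Gaussian. Condition on all seeds, on the samples of the other agents, and on the other depths of the samples of Agent $i$. These have the same law in both cases. One sampled gradient involves at most one entry $\xi_v$ of depth $k$. So $\Pi_k$ is a function of at most $Q_k$ adaptively selected entries of an array of independent Gaussian vectors. Each newly read entry adds at most $d\rho_k^2/(2\varsigma_k^2)$ to the divergence. By the chain rule, the divergence is at most
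\begin{equation*}
Q_kd\rho_k^2/(2\varsigma_k^2)\lesssim\kappa^28^{k-K}Q_kr_k^2 .
\end{equation*}

In both cases the bound is $\lesssim\kappa4^{k-K}\min\{N_k\varepsilon r_k,Q_kr_k^2\}$. Now apply (\ref{cond}) and (\ref{branch}). \epf

\subsection{Convergence analysis}
The following proof adapts the round-by-round argument for pointer chasing of Nisan and Wigderson \cite{NW}, with Lemma \ref{lem3} in place of a bound on the message length.
\begin{theorem}\label{thm3}
If (\ref{cond}) holds, then there is a problem in $\mathcal P$ on which $\E\|x_{1,T}-x^*\|^2\gtrsim r_K^2$.
\end{theorem}
\pf Using Lemmas \ref{lem2} and \ref{lem3}, fix $\kappa$ so small that the problems belong to $\mathcal P$ and
\begin{equation}\label{small}
\sum_{k=1}^K\max_{i=1,2}\sqrt{\mathcal I_{i,k}/(2b_k^d)}\le\tfrac14 .
\end{equation}
The $k$th term is $\lesssim\sqrt\kappa\,2^{k-K}$, so $\kappa$ depends only on the problem constants.

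{\it Step 1: conditional independence.} Let $X_i$ consist of the shares, samples and seed of Agent $i$. Then $X_1,X_2,W$ are independent. A message sent by one of Agents 1 and 2 in iteration $T'$ can affect the other's estimate only from iteration $T'+D-1$ on, and the other's messages only from iteration $T'+D$ on. Hence $\Pi_{i,k}$ is a function of $(X_i,\Pi_{k-1})$. Since $T\le KD+D-1$, the estimate $x_{1,T}$ is a function of $(X_1,\Pi_K)$.

We reveal one step of the path after every $D$ iterations, by setting
\begin{equation*}
Z_0=W,\qquad Y_{i,k}=(\Pi_{i,k},a_{i,v_{k-1}}),\qquad Z_k=(Z_{k-1},Y_{1,k},Y_{2,k}).
\end{equation*}
Then $Z_k$ determines $\Pi_k$ and $v_k$, and $Y_{i,k}$ is a function of $(X_i,Z_{k-1})$. By induction, $X_1$ and $X_2$ are conditionally independent given $Z_k$. Put $G=(Z_{k-1},Y_{1,k})$. For the same reason, the law of $X_1$ given $Z_k$ equals its law given $G$, and the law of $X_2$ given $G$ equals its law given $Z_{k-1}$.

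{\it Step 2: the next shares stay almost uniform.} Let $\eta_{i,k}$ be the expected TV distance between the law of $a_{i,v_k}$ given $Z_k$ and the uniform law. Clearly $\eta_{i,0}=0$. For $k\ge1$ and a fixed node $v$ of depth $k$, let $\Delta_v\in[0,1]$ be the TV distance between the law of $a_{1,v}$ given $G$ and the uniform law. By Step 1, $\eta_{1,k}=\E\Delta_{v_k}$.

The variable $G$ is a function of $(\Pi_k,\theta_{1,k}^-)$, and all shares are independent. Thus Lemma \ref{lemA3}(i) and (ii) give
\begin{equation}\label{avg}
2\sum_{|v|=k}\E\Delta_v^2\le\sum_{|v|=k}I(a_{1,v};G)\le I(\theta_{1,k};G)\le\mathcal I_{1,k}.
\end{equation}
Given $G$, the node $v_k$ is an injective function of $a_{2,v_{k-1}}$, whose range is a set $\mathcal S$ of $b_k^d$ nodes. By Step 1, the law of $a_{2,v_{k-1}}$ given $G$ has expected TV distance $\eta_{2,k-1}$ from the uniform law. Therefore, by the Cauchy--Schwarz inequality and (\ref{avg}),
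\begin{equation*}
\eta_{1,k}\le\eta_{2,k-1}+\E\Big[b_k^{-d}\sum_{v\in\mathcal S}\Delta_v\Big]\le\eta_{2,k-1}+\sqrt{\mathcal I_{1,k}/(2b_k^d)} .
\end{equation*}
The same holds with the agents exchanged. So (\ref{small}) gives $\eta_{2,K}\le1/4$.

{\it Step 3: the error.} We have $x^*=c_{v_K}+2\rho_{K+1}(a_{1,v_K}+a_{2,v_K})$ with $a_{2,v_K}\in\{0,1\}^d$. The pair $(Z_K,X_1)$ determines $x_{1,T}$, $v_K$ and $a_{1,v_K}$. Given this pair, at most one value of $a_{2,v_K}$ yields $\|x_{1,T}-x^*\|<\rho_{K+1}$. Since $X_1$ and $X_2$ are independent given $Z_K$, this event has probability at most $2^{-d}+\eta_{2,K}\le3/4$. Averaged over the shares, the mean-square error is therefore at least $\rho_{K+1}^2/4=(\delta\kappa/16)^2r_K^2$. Some value of the shares attains this bound. \epf

We also need the classical two-point bounds (cf. \cite{BD}), which do not involve the number of iterations.
\begin{lemma}\label{lem4}
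If each agent of an $\varepsilon$-differentially private algorithm uses at most $N\ge1$ samples in the first $T$ iterations, then $\sup_{\mathcal P}\E\|x_{1,T}-x^*\|^2\gtrsim N^{-1}+\min\{1,(N\varepsilon)^{-2}\}$.
\end{lemma}
\pf Take $\ell(x,\xi)=\frac\nu2\|x\|^2-\nu\xi\langle e_1,x\rangle$, where $\xi\in\R$ and $e_1$ is the first unit vector. Let all agents except Agent 2 draw $\xi=0$, so that $x^*=e_1\E_{\mathcal D_2}[\xi]/n$. For a small constant $c>0$, consider two pairs of laws $\mathcal D_2$. The first pair is Gaussian, with variance $\sigma_g^2/\nu^2$ and means $0$ and $c/\sqrt N$. In the second pair, either $\xi=0$, or $\xi$ equals $C/\nu$ with probability $c\min\{1,(N\varepsilon)^{-1}\}$ and $0$ otherwise. For small $c$, all four problems are in $\mathcal P$. The KL divergence between the laws of $x_{1,T}$ is at most $c^2\nu^2/(2\sigma_g^2)$ for the first pair, and at most $c$ for the second by Lemma \ref{lemA2}. Choose $c$ so that both are at most $1/2$, and apply Lemma \ref{lemA3}(iv). \epf

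\begin{corollary}\label{cor2}
Every $(\lambda,\tau)$-admissible $\varepsilon$-differentially private algorithm satisfies
\begin{equation*}
\sup_{\mathcal P}\E\|x_{1,kD}-x^*\|^2=\Omega\big(S_k^{-\min\{2s^*,1\}}\big).
\end{equation*}
\end{corollary}
\pf Lemma \ref{lem4} gives $\Omega(S_k^{-1})$. For the other bound, take $N_k\le c_0S_k$ and $Q_k\le c_0S_k^\tau$. Choose $k_0$ such that $S_k^{s^*(1-1/\lambda)}\ge\Lambda$ for $k>k_0$. Put $r_k=c_1^{1+\min\{k,k_0\}}S_k^{-s^*}$, where $0<c_1\le1/\Lambda$ and $c_0c_1\max\{1,\varepsilon\}\le1$. Then $r_{k-1}/r_k\ge\Lambda$ for all $k\ge1$. The definition of $s^*$ says that $\min\{1-s^*,\tau-2s^*\}=ds^*(1-1/\lambda)$. Hence
\begin{equation*}
\min\{N_k\varepsilon r_k,Q_kr_k^2\}\le S_k^{ds^*(1-1/\lambda)}\le(r_{k-1}/r_k)^d ,
\end{equation*}
and Theorem \ref{thm3} gives $\Omega(S_k^{-2s^*})$. \epf

\begin{remark}
By Corollaries \ref{cor1} and \ref{cor2}, the optimal exponent is $\min\{2s^*,1\}$ for every $\lambda$ and $\tau$. For $\tau=\infty$, the statistically optimal error $O(1/S_k)$ can be maintained at all stages if $(d-1)\lambda<d$, and cannot if $(d-1)\lambda>d$. For $d\ge2$, the limiting order of sample-optimal private convergence is thus $d/(d-1)$ per $D$ iterations.
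\end{remark}

\subsection{Oracle complexity analysis}
We can now determine the minimax error. Put $\alpha=\frac d{d+1}$ and $\beta=\frac d{d+2}$.
\begin{theorem}\label{thm4}
Let Assumption \ref{as3} hold, and let $T\ge0$, $1\le N\le Q\le\infty$ and $\varepsilon\ge1/N$, with $N$ finite. Put $K=\lfloor T/D\rfloor$ and define $r_k$ by (\ref{rec}). Then
\begin{equation}\label{main}
\mathcal R(T,N,Q,\varepsilon)\asymp\frac1N+r_K^2=\frac1N+\max_{0\le j\le K}(N\varepsilon)^{-2(1-\alpha^j)\beta^{K-j}}Q^{-(1-\beta^{K-j})},
\end{equation}
with the convention $\infty^0=1$. The constants do not depend on $T,N,Q$ or $\varepsilon$. The upper bound is attained by Algorithm 1 with cumulative budget $\varepsilon$.
\end{theorem}
\pf {\it Step 1: the recursion.} Let $\Phi(r)=\min\{N\varepsilon r,Qr^2\}$. Then (\ref{rec}) is equivalent to
\begin{equation}\label{phi}
(r_{k-1}/r_k)^d=\Phi(r_k).
\end{equation}
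The two maps in (\ref{rec}) are $r\mapsto r^\alpha(N\varepsilon)^{-(1-\alpha)}$ and $r\mapsto r^\beta Q^{-(1-\beta)/2}$. They are nondecreasing and $r_1\le r_0$, so $r_k$ is nonincreasing. Moreover, $r_K$ is at least the result of applying the first map $j$ times and then the second map $K-j$ times. Equality holds for some $j$, because the first map attains the maximum exactly when $r_k\ge N\varepsilon/Q$, which happens on an initial segment of indices. This proves the equality in (\ref{main}).

{\it Step 2: the upper bound.} For a constant $A\ge1$, put
\begin{equation*}
t_k=\min\big\{1,\ A8^{K-k}\max\{r_k,N^{-1/2}\}\big\},\qquad q_k=2^{K-k+1},\qquad\varepsilon_k=\varepsilon/q_k .
\end{equation*}
Let $k_0$ be the largest index in $\{0,\dots,K\}$ with $t_{k_0}=1$. Start from $z_{k_0}=0$ and run only the stages $k_0+1,\dots,K$. After renumbering, Assumption \ref{as4} holds with $\vartheta=1/2$. By Theorems \ref{thm1} and \ref{thm2}, the cumulative budget is $\varepsilon$, and the error on $\mathcal P$ is at most $t_K^2\le A^2(N^{-1}+r_K^2)$.

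For $k>k_0$ we have $t_{k-1}/t_k\le8r_{k-1}/r_k$, so $M_k\lesssim\Phi(r_k)$ by (\ref{cost}) and (\ref{phi}). With $j=K-k$, this gives
\begin{equation*}
\frac{q_k}{t_k^2}\lesssim\frac{2^jN}{A^264^j},\qquad\frac{q_kM_k}{\varepsilon_kt_k}\lesssim\frac{4^jN}{A8^j},\qquad\frac{q_kM_k}{t_k^2}\lesssim\frac{2^jQ}{A^264^j}.
\end{equation*}
Summing over $j$ and using $N\le Q$, we get $\sum_k\widehat N_k\lesssim N/A$ and $\sum_k\widehat Q_k\lesssim Q/A$. Both limits are respected once $A$ is a large enough constant.

{\it Step 3: the lower bound.} Lemma \ref{lem4} gives the term $1/N$. If $\Phi(r_K)\ge\Lambda^d$, then (\ref{phi}) and the monotonicity of $r_k$ give (\ref{cond}) with $N_k=N$ and $Q_k=Q$, and Theorem \ref{thm3} gives the term $r_K^2$. Otherwise $r_K^2\lesssim(N\varepsilon)^{-2}+Q^{-1}\le(N\varepsilon)^{-2}+N^{-1}$, and Lemma \ref{lem4} gives it. \epf

\begin{corollary}\label{cor3}
In the setting of Theorem \ref{thm4}, the following statements hold.
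\begin{enumerate}
\item[(i)] If $Q\ge\max\{N,(N\varepsilon)^2\}$, then $\mathcal R\asymp N^{-1}+(N\varepsilon)^{-2(1-\alpha^K)}$. For fixed $\varepsilon$ and $T$, this is $O(1/N)$ if and only if
\begin{equation*}
T\ge D\Big\lceil\frac{\ln2}{\ln(1+1/d)}\Big\rceil .
\end{equation*}
\item[(ii)] If $Q=N$ and $\varepsilon$ is fixed, then $\mathcal R=\Theta(N^{-1+\beta^K})$, uniformly in $K$. This is $O(1/N)$ if and only if
\begin{equation*}
T\ge\frac{D\ln\ln N}{\ln(1+2/d)}-O(1).
\end{equation*}
\end{enumerate}
\end{corollary}
\pf (i) By induction $r_k\ge1/(N\varepsilon)\ge N\varepsilon/Q$, so the first map in (\ref{rec}) always attains the maximum. The error is $O(1/N)$ exactly when $\alpha^K\le1/2$.

(ii) For $r\le1$ we have $\min\{1,\varepsilon\}Nr^2\le\Phi(r)\le Nr^2$. By (\ref{phi}) and induction, $N^{-1+\beta^K}\le r_K^2\le N^{-1+\beta^K}/\min\{1,\varepsilon\}$. The error is $O(1/N)$ exactly when $\beta^K\ln N$ is bounded. \epf

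\begin{remark}
With $Q=\infty$ and $\varepsilon\to\infty$, (\ref{main}) gives error of order $1/N$ after a single stage of $D$ iterations. All further iterations required in (i) are therefore the cost of privacy. Statement (ii) covers the oracle model of \cite{WZ}, by Remark \ref{remu}. Its exponent is the one found in \cite{DRY} for centralized batched optimization. Here it holds without logarithmic factors, under privacy, and against agents that query adaptively between messages.
\end{remark}

\begin{remark}\label{rembits}
Long messages cannot be avoided when the iterations are few. If every message is a string of $B$ bits, then $\mathcal I_{i,k}\le2nTB$. Taking each $r_{k-1}/r_k$ to be a large multiple of $B^{1/d}$, depending on $T$, gives (\ref{small}) directly. The proof of Theorem \ref{thm3} then yields error $\Omega(B^{-2K/d})$ for fixed $T$. If short messages are preferred, take $t_k=8^{-k}$, $q_k=2^{K-k+1}$ and $\varepsilon_k=\varepsilon/q_k$. By (\ref{cost}), Algorithm 1 then reaches error $\epsilon$ on $\mathcal P$ with $O(1)$ bits per message, $O(\ln(1/\epsilon))$ iterations and $O(\epsilon^{-1}+\varepsilon^{-1}\epsilon^{-1/2})$ sampled gradients. The last quantity is optimal by Lemma \ref{lem4}.
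\end{remark}

\section{Example}
Take $n=d=6$, the sizes in the estimation example of \cite{WZ}, and place the agents on a ring, so that $D=3$. For fixed $\varepsilon$, Corollary \ref{cor3} gives minimax error $\Theta(N^{-p})$ with the following exponents $p$. They are values of the formulas, rounded to two decimals, and not simulation results.
\begin{center}
\begin{tabular}{l|ccccc}
Iterations $T$ & 3--5 & 6--8 & 9--11 & 12--14 & 15--17\\\hline
Reusable samples ($Q=\infty$) & 0.29 & 0.53 & 0.74 & 0.92 & 1\\
One gradient per sample ($Q=N$) & 0.25 & 0.44 & 0.58 & 0.68 & 0.76
\end{tabular}
\end{center}
Thus 15 iterations suffice for the order $1/N$. No private algorithm attains it in 14, although 3 are enough without privacy.

The upper bounds apply, for instance, to regularized logistic regression, where $\ell_i(x,(\phi,y))=\ln(1+e^{-y\langle\phi,x\rangle})+\frac\mu2\|x\|^2$ with $\|\phi\|_1\le1$ and $y=\pm1$. Here one may take $L=\mu+1/4$, $\sigma_g=1$ and $C=2$, and any two samples are adjacent.

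{\bf Comparison with the existing works:} Over an infinite horizon with a finite cumulative budget, the rate in \cite{WZ} is at best $O(T^{-1/2})$, and that in \cite{CWZ2} is exponential in $T$. On this network, Corollary \ref{cor1} with $\tau=\infty$ and $s=1/2$ gives $O(\exp(-\lambda^{\lfloor T/3\rfloor}))$ for every $\lambda\in(1,6/5)$, with the optimal order of samples at the end of every stage. By Corollary \ref{cor2}, the number $6/5$ cannot be increased.

\section{Concluding remarks}
For smooth strongly convex distributed stochastic optimization under differential privacy, the minimax error has been determined jointly in the iterations, samples, sampled gradients and privacy budget. The algorithm that attains it also converges almost surely and in mean square at a doubly exponential rate, with any prescribed cumulative budget.

The results concern a fixed network and a fixed dimension. The constants grow at least exponentially with $d$, so the algorithm is not proposed for high-dimensional training, and the optimal dependence on $n$, $d$ and $L/\mu$ is not settled here. The hard problems have strongly convex expected costs but nonconvex sample costs, which the assumptions of \cite{WZ} allow. Faster rates may be possible when every sample cost is convex, as in \cite{GLZW}, or under approximate differential privacy.

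\section*{Appendix A. Lemmas}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\begin{lemma}\label{lemA1}
Let $J$ be odd, and let $U_1,\dots,U_J$ be independent random vectors with $\E\|U_j-a\|^2\le s^2$. Their coordinatewise median $U$ satisfies $\PP\{\|U-a\|_\infty>t\}\le(2s/t)^J$ for all $t>0$.
\end{lemma}
\pf We may assume $s\le t$. The event implies that $\|U_j-a\|>t$ for all $j$ in some set of $(J+1)/2$ indices. There are at most $2^J$ such sets. By Markov's inequality and independence, each has probability at most $(s/t)^{J+1}\le(s/t)^J$. \epf

The next lemma is the usual group-privacy argument (cf. \cite{MMPRTV,BD}).
\begin{lemma}\label{lemA2}
Let two problems differ only in the law of the samples of Agent $i$. Suppose that these laws can be coupled so that the two samples are equal with probability at least $1-p$ and adjacent otherwise. Consider an $\varepsilon$-differentially private algorithm in which Agent $i$ uses at most $N$ samples in the first $T$ iterations. Let $\mathcal O$ consist of the messages of these iterations and the samples and seeds of the other agents. Then the KL divergence between the two laws of $\mathcal O$ is at most $\varepsilon Np$.
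\end{lemma}
\pf Couple the first $N$ samples independently; the later ones do not affect $\mathcal O$. Condition on these pairs and on the samples and seeds of the other agents. If $j$ pairs differ, then $j$ applications of (\ref{dp}) bound the likelihood ratio of the messages by $e^{j\varepsilon}$. The conditional divergence is thus at most $j\varepsilon$. The claim follows from the joint convexity of KL and $\E j\le Np$. \epf

\begin{lemma}\cite{CT,Tsy}\label{lemA3}
With natural logarithms, the following statements hold.
\begin{enumerate}
\item[(i)] $2\,\mathrm{TV}(P_1,P_2)^2\le\mathrm{KL}(P_1\|P_2)$ for any two laws $P_1,P_2$.
\item[(ii)] If $U_1,\dots,U_m$ are independent, then $\sum_jI(U_j;G)\le I(U_1,\dots,U_m;G)$ for any $G$.
\item[(iii)] If $U$ takes finitely many values and $P_u$ is the law of $G$ given $U=u$, then $I(U;G)\le\max_{u,u'}\mathrm{KL}(P_u\|P_{u'})$.
\item[(iv)] If the solutions of two problems are at distance $\rho$, and the two laws of an estimate have KL divergence at most $1/2$, then its mean-square error is at least $\rho^2/16$ on one of the problems.
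\end{enumerate}
\end{lemma}

\end{document}
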